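# THE TURNPIKE PROPERTY WITHOUT CONTROL COST: A SHARP CONDITION FOR FINITE-TIME ARRIVAL AND DOUBLY EXPONENTIAL DECAY FOR THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

We determine when optimal control reaches a steady state in finite time for scalar systems with the transfer function $\prod_{k\ge1}(1+s/\lambda_k)^{-1}$, where $0<\lambda_1\le\lambda_2\le\dots$ and $\sum1/\lambda_k<\infty$. The control takes values in $[-1,1]$ or in $\{-1,0,1\}$, and the objective is the squared $L^2$-norm of the output. The initial state is generated by a bounded past input, and the terminal state is free. If $\sum k/\lambda_k<\infty$, the turnpike is reached after a time that is bounded independently of the horizon $T$. If this series diverges, it is reached from no nontrivial initial state. The heat equation on the unit interval, controlled at one end and observed at the other, insulated end, lies at the threshold. For each of its nonzero initial states there is an odd integer $d\ge1$ such that the interval $[T/2,T]$ contributes $\exp(-e^{(\pi d+o(1))T})$ to the optimal value. The value $d=1$ occurs and determines the sharp uniform rate.

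**Keywords:** optimal control, turnpike property, interior decay, heat equation, chattering, total positivity.

## 1. Introduction

Turnpike theory describes how optimal trajectories on long time intervals approach an optimal steady state. Exponential estimates are due, among others, to Porretta and Zuazua (2013), Trélat and Zuazua (2015) and Grüne *et al.* (2020). Gugat and Lazar (2023) treat problems with a free terminal state and pointwise constraints, including finite sets of control values. From strict dissipativity and a cheap control condition they deduce that the cost on $[T/2,T]$ decays faster than every power of $T$. Cheap control arguments now also give exponential rates (Gugat *et al.*, 2026).

The strongest form of the phenomenon is arrival in finite time. Gugat *et al.* (2021) obtain it from nonsmooth tracking terms. For the wave equation it also occurs with a quadratic tracking term when the control cost is removed; see Gugat (2022) and Example 5 of Gugat and Lazar (2023). In finite dimensions, the model case with bounded controls and no control cost is the problem of Fuller (1960). Its solution arrives in finite time after infinitely many switchings. For its relatives and for higher orders, see Berkovitz and Pollard (1967) and Zelikin and Borisov (1994). For the heat equation with terminal observation, switching is studied by Tröltzsch and Wachsmuth (2018), and Christof (2025) constructs a target with infinitely many switchings.

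We study Fuller's problem of infinite order. It includes the task of holding the far end of a rod at a desired temperature with a bounded boundary control. We prove that finite-time arrival is equivalent to
$$\sum_k k/\lambda_k<\infty .$$
No gap or regularity condition on the sequence is needed. The condition is strictly stronger than the Müntz condition $\sum1/\lambda_k<\infty$ familiar from null controllability (Fattorini and Russell, 1971). The heat equation just violates it. In that case we find the actual rate of decay, with matching upper and lower bounds on the doubly logarithmic scale. To our knowledge, both results are new.

The upper bounds combine exponential weights with frequency-domain positivity, in the spirit of Popov (1961). The lower bounds use total positivity and the canonical points of perfect spline theory (Karlin, 1968; Pinkus, 1985). The way we count sign changes is inspired by the discrete Lyapunov function of Mallet-Paret and Smith (1990).

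The problem is set up in Section 1.1, and the turnpike properties are defined in Section 2. Section 3 contains the two theorems and their proofs. Section 4 applies them to the heat equation and to the linear Korteweg–de Vries equation.

### 1.1. Definition of the optimal control problem

Let $0<\lambda_1\le\lambda_2\le\dots$ be an infinite sequence with $\sum1/\lambda_k<\infty$. Put
$$p(s)=\prod_{k\ge1}(1+s/\lambda_k),\qquad Q(s)=p(s)p(-s),$$
and let $p_N$, $Q_N$ be the products over $k\le N$. We write $D=d/dt$, $\check f(t)=f(-t)$ and $\hat f(s)=\int_{\mathbb R}e^{-st}f(t)\,dt$.

Let $e_k(t)=\lambda_ke^{-\lambda_kt}1_{t>0}$, $g_N=e_{N+1}*e_{N+2}*\cdots$ and $g=g_0$. The $g_N$ are smooth probability densities supported in $[0,\infty)$, and $\hat g=1/p$. Since $De_k=\lambda_k(\delta_0-e_k)$, we have
$$\|g^{(j)}\|_{L^1}\le\prod_{k\le j}2\lambda_k,\qquad p_N(D)g=g_N. \tag{1}$$
The mean of $g_N$ is $\sum_{k>N}1/\lambda_k$. Hence, for bounded $f$,
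$$p_N(D)(g*f)=g_N*f\to f \tag{2}$$
boundedly, in $L^1_{\rm loc}$, and at every point of continuity. The same holds after reflection of time.

The initial state is specified by a past input $u_0\in L^\infty(-\infty,0)$ with $|u_0|\le M$, where $M\ge1$. For $T\in(0,\infty]$ consider
$$\mathbf P(T,u_0):\quad\min\int_0^Tz(t)^2\,dt,\qquad z=g*u,\quad u=u_0\text{ on }(-\infty,0),\quad|u|\le1\text{ on }(0,T).$$
The turnpike is $(z,u)=(0,0)$. We call $u_0$ *trivial* if the zero control gives $z=0$ on $(0,\infty)$. Positive constants $C,c$ may depend on $(\lambda_k)$, on $M$ and on parameters that have been fixed. The constant $C_0$ depends only on $(\lambda_k)$. A function is *flat* at a point if it vanishes there with all its derivatives.

**Lemma 1.** *Problem $\mathbf P(T,u_0)$ has a unique solution $(u_T,z_T)$. With $q_T=\check g*(z_T1_{t<T})$ and $\operatorname{sign}0=0$,*
$$u_T=-\operatorname{sign}q_T\quad\text{a.e. on }(0,T), \tag{3}$$
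*and $z_T=0$ a.e. on $\{q_T=0\}\cap(0,T)$. In particular, the switching constraint $u\in\{-1,0,1\}$ leads to the same solution.*

*Proof.* The zero control has finite cost, so weak* compactness and Fatou's lemma give existence. Strict convexity determines $z_T$, and (2) then determines $u_T$.

The derivative of the cost in a bounded direction $w$ with compact support is $2\int q_Tw$. This gives (3) where $q_T\ne0$. A smooth function is flat at almost every point of its zero set. Thus $z_T=\lim p_N(-D)q_T$ vanishes a.e. on $\{q_T=0\}\cap(0,T)$. For the same reason, so does $u_T=\lim p_N(D)z_T$. ■

**Lemma 2.** *If $f$ is bounded and $g*f$ is flat at $t_*$, then $g*(f1_{t<t_*})$ vanishes on $[t_*,\infty)$.*

*Proof.* The function $\zeta=g*(f1_{t<t_*})$ is smooth and equals $g*f$ for $t\le t_*$, so it is flat at $t_*$. It solves $p_N(D)\zeta=f_N:=g_N*(f1_{t<t_*})$. Hence $\zeta=e_1*\dots*e_N*(f_N1_{t>t_*})$ for $t>t_*$. The $L^1$-norm of the right-hand side is at most $\|f\|_\infty\sum_{k>N}1/\lambda_k$, which tends to zero. ■

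From now on, $u,z,q$ without an index refer to $T=\infty$. Then $q=K*u$ with $K=g*\check g$. Put
$$E(t)=\int_t^\infty z^2 .$$

**Lemma 3.** *For $T<\infty$ we have $\int_0^T(z_T-z)^2\le C_0E(T)^{1/2}$.*

*Proof.* Let $w=(u_T-u)1_{(0,T)}$. The variational inequalities for the two problems give $\int_0^Tz_T(z-z_T)\ge0$ and $\int_0^\infty z\,(g*w)\ge0$. Adding them, we get
$$\int_0^T(z_T-z)^2\le\int_T^\infty z\,(g*w).$$
For $t>T$ we have $|g*w(t)|\le2\int_{t-T}^\infty g$. The Cauchy–Schwarz inequality completes the proof. ■

## 2. Finite-time turnpike property and doubly exponential interior decay

**Definition 1.** The *finite-time turnpike property* holds at $u_0$ if there is $T_1<\infty$ such that $u_T=z_T=0$ on $(T_1,T)$ for all $T\in(T_1,\infty]$.

**Definition 2.** The problems have *doubly exponential interior decay with rate $\mu>0$* if for every $M$ there is $C$ such that
$$\int_t^Tz_T^2\le C\exp(-e^{\mu t})\qquad\text{whenever }0\le t<T\le\infty,\ |u_0|\le M .$$

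In contrast to Definition 3 of Gugat and Lazar (2023), only the tracking term appears in Definition 2. The next lemma shows why: the control keeps its full amplitude until the turnpike is reached. Let $T^*\in[0,\infty]$ be the first time after which $z$ vanishes identically. By (2), $T^*>0$ for nontrivial $u_0$.

**Lemma 4.** *Let $u_0$ be nontrivial. On $(0,T^*)$ the control $u$ alternates between $1$ and $-1$. Its switching times $0<t_1<t_2<\dots$ form an infinite sequence of zeros of $q$, with $t_k\to T^*$ and $t_{k+1}-t_k\to0$.*

*Proof.* Suppose that $q$ is flat at some $t\in[0,T^*)$. Then so is $z$, because $z^{(j)}=\lim p_N(-D)q^{(j)}$. By Lemma 2 it is optimal to switch the control off at $t$, and uniqueness gives the contradiction $T^*\le t$. Hence the zeros of $q$ in $[0,T^*)$ are isolated, and (3) gives the first assertion.

If $T^*<\infty$ and $u$ were constant just before $T^*$, then $0=p_N(D)z(T^*)=(g_N*u)(T^*)\to\pm1$, which is impossible.

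If $T^*=\infty$, then $z(t)\to0$, since $z$ is Lipschitz and square integrable on $(0,\infty)$. Every weak* limit $w$ of translates $u(\cdot+s_n)$ with $s_n\to\infty$ therefore satisfies $g*w=0$. Thus $w=0$ by (2), and the lengths of the intervals of constancy tend to zero. ■

## 3. Turnpike results

**Theorem 1.**

(a) *If $\sum k/\lambda_k<\infty$, the finite-time turnpike property holds at every $u_0$, with $T_1=C_0(1+\log M)$.*

(b) *If $\sum k/\lambda_k=\infty$ and $u_0$ is nontrivial, then for every $T\in(0,\infty]$ the output $z_T$ vanishes identically on no subinterval of $(0,T)$.*

The Fourier transform of $K$ is $e^{-m(\omega)}$, where
$$m(\omega)=\sum_k\log\Big(1+\frac{\omega^2}{\lambda_k^2}\Big),\qquad\kappa(\omega):=m'(\omega)=\sum_k\frac{2\omega}{\omega^2+\lambda_k^2}.$$
For $\omega>0$, the function $\omega\kappa(\omega)$ increases to infinity and $\kappa(\omega)/\omega$ decreases. Therefore
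$$\kappa(\xi)/\kappa(\omega)\ \text{ lies between }\ \xi/\omega\ \text{ and }\ \omega/\xi. \tag{4}$$

Let $n(x)=\#\{k:\lambda_k\le x\}$ and $\bar\kappa(\omega)=3\sum_k(\omega+\lambda_k)^{-1}$. The function $\bar\kappa$ is bounded and decreases to zero, and
$$\frac{n(\omega)}\omega\le\kappa(\omega)\le\bar\kappa(\omega)\le3\int_0^\infty\frac{n(x)/x}{\omega+x}\,dx .$$
Since $\int_0^\infty(n(x)/x)^2dx=\sum(2k-1)/\lambda_k$, Hilbert's inequality gives
$$\sum_k\frac k{\lambda_k}<\infty\iff\int_0^\infty\kappa^2<\infty\iff\int_0^\infty\bar\kappa^2<\infty. \tag{5}$$

In what follows, $s=-a+i\omega$ with $a>0$. Then $|p_N(\pm s)|\le|p(-s)|$. Let $\alpha$ denote the argument of $Q(s)$. For $\omega\ge2a$ we take
$$\alpha=\sum_k\arctan\frac{2a\omega}{\lambda_k^2+\omega^2-a^2},\qquad\text{so that}\quad0\le\alpha\le\tfrac43a\kappa(\omega),\quad\alpha=\big(1+O(a^2/\omega^2)\big)a\kappa(\omega). \tag{6}$$

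### 3.1. Arrival in finite time

Define
$$F_T(a)=\int_{\mathbb R}e^{2at}|q_T(t)|\,dt .$$
Let $a_0=(4\sum1/\lambda_k)^{-1}$ and $a_j=2^ja_0$. Let $\Omega_j$ be the smallest $\omega\ge2a_j$ with $a_j\bar\kappa(\omega)\le1$.

**Lemma 5.** *For all $T\in(0,\infty]$ and $j\ge0$,*
$$\frac{\log F_T(a_j)}{a_j}\le C_0(1+\log M)+5\sum_{i=1}^j\frac{m(\Omega_i)}{a_i}. \tag{7}$$
*In particular, $F_\infty(a)<\infty$ for all $a>0$.*

*Proof.* Let first $T<\infty$, and put $\zeta=z_T1_{t<T}$. Then $q_T$ has bounded derivatives and vanishes on $[T,\infty)$, and $\hat\zeta(s)=p(-s)\hat q_T(s)$. Integration by parts and Plancherel's theorem give
$$\int e^{2at}q_T\,p_N(D)z_T\,dt=\int e^{2at}\zeta\;p_N(-D-2a)q_T\,dt=\frac1{2\pi}\int p_N(s)p(-s)|\hat q_T(s)|^2d\omega .$$
The last integrand is dominated by $|\hat\zeta(s)|^2$. Let $N\to\infty$ and use (2), (3) and $|q_T|\le M$. This yields
$$\Big|F_T(a)+\frac1{2\pi}\int\operatorname{Re}Q(s)\,|\hat q_T(s)|^2d\omega\Big|\le\frac{M^2}a, \tag{8}$$
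where the right-hand side accounts for $t<0$.

For $a=a_0$, the number
$$\frac{Q(s)}{|p(-s)|^2}=\prod_k\Big(1-\frac{2a}{\lambda_k+a+i\omega}\Big)$$
lies within $e^{1/2}-1$ of $1$. Hence $\operatorname{Re}Q(s)\ge0$ for all $\omega$, and $F_T(a_0)\le M^2/a_0$.

For $a=a_j$ and $|\omega|\ge\Omega_j$, (6) gives $\operatorname{Re}Q(s)\ge0$. For $|\omega|\le\Omega_j$ we have $|Q(s)|\le e^{m(2\Omega_j)}\le e^{4m(\Omega_j)}$ and $|\hat q_T(s)|\le F_T(a_{j-1})$. Since $\Omega_j\le\lambda_1e^{m(\Omega_j)}$, (8) implies
$$F_T(a_j)\le M^2/a_0+\lambda_1e^{5m(\Omega_j)}F_T(a_{j-1})^2 .$$
So $f_j=\log\max\{F_T(a_j),M^2/a_0,1\}$ satisfies $f_j\le2f_{j-1}+5m(\Omega_j)+\log(1+\lambda_1)$. Division by $a_j$ and summation give (7).

By Lemma 3, $q_T\to q$ pointwise as $T\to\infty$. The case $T=\infty$ follows from Fatou's lemma. ■

*Proof of Theorem 1(a).* We have $m(\Omega_i)\le m(2a_i)+\int_{\{a_i\bar\kappa>1\}}\kappa$. For fixed $\omega$, the numbers $1/a_i$ that are smaller than $\bar\kappa(\omega)$ have sum at most $2\bar\kappa(\omega)$. Hence
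$$\sum_i\frac{m(\Omega_i)}{a_i}\le4\int_0^\infty\frac{m(\omega)}{\omega^2}d\omega+2\int_0^\infty\bar\kappa^2=4\pi\sum_k\frac1{\lambda_k}+2\int_0^\infty\bar\kappa^2,$$
which is finite by (5). Now (7) gives $F_T(a_j)\le e^{2a_jT_1}$ for all $j$, with $T_1=C_0(1+\log M)$. Thus $q_T=0$ on $(T_1,\infty)$, and Lemma 1 yields the assertion. ■

### 3.2. A limit on the speed of chattering

In this subsection $u_0$ is nontrivial. Let $S(f)$ be the least $r$ such that the line splits into $r+1$ intervals, on each of which $f\ge0$ a.e. or $f\le0$ a.e. We use three classical facts.

* **Strict total positivity** (Schoenberg and Whitney, 1953). For increasing points $\sigma_i$ and $x_j$ we have $\det(K(\sigma_i-x_j))>0$. Their theorem applies because $\hat K=1/Q$, and $Q$ has infinitely many zeros of each sign.
* **Variation diminishing** (Karlin, 1968, Ch. 5). Let $f$ be bounded and not null. If $(-1)^i(K*f)(\sigma_i)$ has weakly constant sign at $N+1$ increasing points, then $S(f)\ge N$. In particular, $S(f)\ge N$ if $K*f$ has $N$ distinct zeros.
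* **The theorem of Hobby and Rice (1965).** Any $N$ real integrable functions are orthogonal to some function with values $\pm1$ and at most $N$ jumps.

**Lemma 6.** *For $\sigma_1<\dots<\sigma_N$ there are unique points $X_1(\sigma)<\dots<X_N(\sigma)$ such that $w(t)=\operatorname{sign}\prod_j(X_j-t)$ satisfies $(K*w)(\sigma_i)=0$ for all $i$. Moreover:*

(a) *If $|f|\le1$, $f\ne\pm w$ and $(K*f)(\sigma_i)=0$ for all $i$, then on none of the $N+1$ intervals of constancy of $w$ is $f$ a.e. equal to $1$ or a.e. equal to $-1$.*

(b) *Each $X_j$ is nondecreasing with respect to the componentwise order of $\sigma$.*

*Proof.* The last two facts give a function $w$ with exactly $N$ jumps. In (a), both $w-f$ and $w+f$ have weakly the sign of $w$. If one of them vanished on one of the intervals, it would have fewer than $N$ sign changes and would thus be null. This proves (a). Uniqueness follows, since a second solution would need $N+1$ jumps.

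By variation diminishing, $K*w$ has no further zeros. It changes sign at each $\sigma_i$, since otherwise it would alternate weakly at $N+2$ points. As $K*w\to1$ at $-\infty$, we obtain $(-1)^i(K*w)'(\sigma_i)\ge0$.

Let $A=(K(\sigma_i-X_j))$. The derivative of $(K*w)(\sigma_i)$ with respect to $X_j$ is $2(-1)^{j-1}A_{ij}$. By the implicit function theorem and Cramer's rule,
$$\frac{\partial X_j}{\partial\sigma_i}=\tfrac12\big[(-1)^{i+j}(A^{-1})_{ji}\big]\big[(-1)^i(K*w)'(\sigma_i)\big]\ge0 .$$
The set of increasing $N$-tuples is convex, so (b) follows. ■

**Lemma 7.** *There is an integer $d_0\ge1$, depending on $u_0$, such that*
$$t_k<X_{k+d_0}(t_1,\dots,t_N)\qquad\text{whenever }k\ge1,\ k+d_0\le N. \tag{9}$$
*For $u_0\equiv\pm1$ one can take $d_0=1$.*

*Proof.* Let $w$ belong to $(t_1,\dots,t_N)$. If $u_0\equiv\pm1$, Lemma 6(a) applies to $u$. If $X_{k+1}\le t_k$, each of the first $k+1$ open intervals of $w$ would contain one of the $k$ points $0,t_1,\dots,t_{k-1}$. This proves the last assertion.

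In general, assume by symmetry that $u=1$ on $(0,t_1)$, and put $\delta=t_1/4$. Choose $f=u\pm w$ with $\int_\delta^{4\delta}f\ge3\delta$. Note that $0\le f\le2$ on $(0,t_1)$. Let $t_0$ minimize $\int_\delta^t(f-\frac12)$ over $t\in[\delta,4\delta]$. Then $t_0\le3\delta$, and
$$\int_{t_0}^{t_0+r}f\ge\frac r2\qquad(0\le r\le\delta). \tag{10}$$
The function $K*f$ vanishes at $t_1,\dots,t_N$, and the functions $K(t_i-\cdot)$ are linearly independent on $(-1,0)$. After a small change of $f$ on $(-1,0)$, we may therefore assume that $K*f$ alternates strictly at these points and that $|f|\le M+2$.

Let $K_{j,l}$ be the convolution of the densities $e_i*\check e_i=\frac12\lambda_ie^{-\lambda_i|t|}$ over $j<i\le l$. Put $f_j=K_{j,l}*f$ for $j<l$, and $f_l=f$. The kernels $K_{j,l}$ are even and nonincreasing on $(0,\infty)$. Their mass outside $[-\delta,\delta]$ is at most $\varepsilon_j=2\delta^{-2}\sum_{i>j}\lambda_i^{-2}$. Hence (10) gives
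$$f_j(t_0)\ge\tfrac14(1-\varepsilon_j)-(M+2)\varepsilon_j>0\qquad(j_0\le j<l),$$
with $j_0$ independent of $N$ and $l$.

Let $S_0$ count sign changes on $(t_0,\infty)$. Since $f_0\to K*f$ as $l\to\infty$, we can fix $l>j_0$ with $S_0(f_0)\ge N-1$. We have
$$f_j-\lambda_{j+1}^{-2}f_j''=f_{j+1}.$$
On each component of $\{f_j\ne0\}$, the function $f_{j+1}$ therefore takes the sign of $f_j$ on a set of positive measure. Otherwise $|f_j|$ would be positive, bounded and strictly convex there, and zero at the finite endpoints.

Only one component can contain $t_0$, so $S_0(f_{j+1})\ge S_0(f_j)-1$. For $j_0\le j\le l-2$ both functions are positive at $t_0$, and no sign change is lost. Thus $S_0(f)\ge N-j_0-2$.

Let $r$ be the number of points $X_i\le t_k$. On $(t_0,t_k)$ the function $f$ has weakly the sign of $u$, and on $(t_k,\infty)$ that of $\pm w$. So $S_0(f)\le k+N-r$. It follows that $r\le k+j_0+2$, and (9) holds with $d_0=j_0+3$. ■

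We shall compare $u$ with square waves whose phase is modulated. Define
$$\mathcal G=\{\omega>0:\ m(\omega)\le4\omega\kappa(\omega)\}.$$
For $\omega>0$ and $\phi,\gamma\in\mathbb R$, put $\nu=1/\kappa(\omega)$ and $\theta_b(t)=\omega t+\phi+b\sin(\nu t+\gamma)$. For fixed $b$ and large $\omega$, the function $\theta_b$ is strictly increasing.

**Lemma 8.** *Fix $\beta>0$, and let $\beta'=\beta\cosh1$ and $v=\operatorname{sign}\sin\theta_\beta$. As $\omega\to\infty$ in $\mathcal G$, we have, uniformly in $t,\phi,\gamma$,*
$$\tfrac\pi4e^{m(\omega)}(K*v)(t)=e^{-\beta\sinh(1)\cos(\nu t+\gamma)}\sin\theta_{\beta'}(t)+o(1).$$

*Proof.* Put $R=\omega/\nu=\omega\kappa(\omega)\to\infty$. Write $e^{ij\beta\sin x}=\sum_lc_{jl}e^{ilx}$. A shift of the contour by $\pm9i$ gives $|c_{jl}|\le\min\{1,e^{j\beta\sinh9-9|l|}\}$. The series $\frac\pi4v=\sum_{j\text{ odd}}j^{-1}\sin j\theta_\beta$ converges boundedly, so
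$$\tfrac\pi4K*v=\operatorname{Im}\sum_{j\text{ odd}}\frac1j\sum_lc_{jl}\,e^{-m(j\omega+l\nu)}e^{ij(\omega t+\phi)+il(\nu t+\gamma)}.$$

Consider $j=1$. By (4), $m(\omega+l\nu)-m(\omega)\to l$ for each $l$. Moreover, $m(\omega)-m(\omega+l\nu)\le8|l|$. This follows from (4) if $|l|\le R/2$, and from $m(\omega)\le4R$ otherwise. By dominated convergence, the term $j=1$ multiplied by $e^{m(\omega)}$ equals
$$e^{i(\omega t+\phi)}e^{i\beta\sin(\nu t+\gamma+i)}+o(1).$$
Its imaginary part is the asserted expression.

Now let $j\ge3$. For the at most $jR$ indices with $|l|\le jR/3$, we have $m(j\omega+l\nu)\ge m(\omega)+R\log(2j/3)$. After multiplication by $e^{m(\omega)}$, these terms contribute at most $\sum_{j\ge3}R(2j/3)^{-R}=o(1)$. The remaining terms contribute at most $3e^{4R}\sum_{j\ge3}e^{j(\beta\sinh9-3R)}=o(1)$. ■

For $\omega>0$, let $\tau(\omega)$ be the largest switching time $t_k$ that maximizes $\omega t_k-k\pi$. It exists by Lemma 4 and is nondecreasing in $\omega$. It plays the role of the time at which the control reaches the frequency $\omega$.

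**Lemma 9.** *There is $\omega_0$ such that, for all $W>\omega_0$,*
$$\tau(2W)\ge\frac1{18d_0}\int_{\mathcal G\cap(\omega_0,W)}\kappa(\omega)^2d\omega .$$

*Proof.* Take $\beta=9d_0$ and $h=h(\omega)=14d_0\nu$, so that $h>\beta'\nu$. Let $\omega\in\mathcal G$ be large with $\omega/\nu$ irrational; the latter excludes only countably many values. Put $t^\pm=\tau(\omega\pm h)$ and $t^\circ=(t^++t^-)/2$. Choose $\gamma$ such that $\sin(\nu t+\gamma)=-\cos\nu(t-t^\circ)$, and set
$$\Lambda_b=\max_k\big[\omega t_k-b\cos\nu(t_k-t^\circ)-k\pi\big].$$
We first show that
$$\Lambda_\beta\le\Lambda_{\beta'}+\pi d_0+0.2. \tag{11}$$

By irrationality, there are arbitrarily large numbers $t_*$, each with some $\phi\in(-\Lambda_{\beta'}-0.2,\,-\Lambda_{\beta'}-0.1)$, such that $\nu t_*+\gamma\in\pi\mathbb Z$ and $\omega t_*+\phi=l\pi$ with an integer $l$. Then $v$ and $K*v$ are odd about $t_*$. By Lemma 8, $K*v$ has zeros $\sigma_1<\dots<\sigma_{2l-1}$, symmetric about $\sigma_l=t_*$, with $|\theta_{\beta'}(\sigma_k)-k\pi|<0.1$. The choice of $\phi$ gives $\theta_{\beta'}(t_k)<k\pi-0.1$, so $t_k<\sigma_k$.

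By uniqueness, $X(\sigma)$ is symmetric about $t_*$, so $X_l(\sigma)=t_*$. By Lemma 6(a), $v$ jumps at least $l-k$ times in $(X_k(\sigma),t_*)$. This means that $\theta_\beta(X_k(\sigma))<k\pi$ for $k<l$. Now (9) and Lemma 6(b) give $t_k<X_{k+d_0}(\sigma)$, and so
$$\theta_\beta(t_k)<(k+d_0)\pi\qquad(k+d_0<l).$$
For large $l$ this covers an index that attains $\Lambda_\beta$. Hence $\Lambda_\beta+\phi<\pi d_0$, which proves (11).

Let $t'$ be a switching time that attains $\Lambda_{\beta'}$. The cosine term has Lipschitz constant $\beta'\nu<h$, so comparison with $t^\pm$ shows that $t'\in[t^-,t^+]$. Also,
$$\Lambda_\beta\ge\Lambda_{\beta'}+(\beta'-\beta)\cos\nu(t'-t^\circ).$$
Since $(\beta'-\beta)/\sqrt2>3.45\,d_0>\pi d_0+0.2$, (11) forces $\nu(t^+-t^-)\ge\pi/2$. That is,
$$\frac{\tau(\omega+h)-\tau(\omega-h)}{2h}\ge\frac{\pi}{56d_0}\kappa(\omega)^2 .$$

Integrate over $\mathcal G\cap(\omega_0,W)$. By Fubini's theorem, the integral of the left-hand side is at most
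$$\int_{(0,2W)}\bigg(\int_{\{\omega>\omega_0:\ |\omega-\xi|\le h(\omega)\}}\frac{d\omega}{2h(\omega)}\bigg)d\tau(\xi).$$
By (4) and $h(\omega)/\omega\to0$, the inner integral is at most $1+o(1)$ as $\omega_0\to\infty$, uniformly in $\xi$. Since $56/\pi<18$, the lemma follows. ■

*Proof of Theorem 1(b).* Outside $\mathcal G$ we have $\kappa<m/(4\omega)$, and Hardy's inequality gives $\int_0^W(m/\omega)^2\le4\int_0^W\kappa^2$. Therefore
$$\int_{\mathcal G\cap(0,W)}\kappa^2\ge\frac34\int_0^W\kappa^2 .$$
By (5) and Lemma 9, $\tau$ is unbounded, so $T^*=\infty$.

Suppose that $z_T$ vanishes near some $t\in(0,T)$. By Lemma 2, switching $u_T$ off at $t$ gives an infinite-horizon cost that does not exceed the optimal value for the horizon $T$. This control is thus optimal for the infinite horizon, which contradicts $T^*=\infty$. ■

### 3.3. The critical case

We now turn to the spectral growth of one-dimensional diffusion. Let
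$$\ell(t)=\sup\{t_{k+1}-t_k:\ t_k\ge t\}.$$

**Theorem 2.** *Assume that $\lambda_k/k^2\to\pi^2$.*

(a) *For every $\mu\in(0,2\pi)$ and every $M$ there is $C$ such that $E(t)\le C\exp(-e^{\mu t})$ for all $t\ge0$ and $|u_0|\le M$.*

(b) *For every nontrivial $u_0$ there is an odd integer $d\ge1$ such that*
$$\lim_{t\to\infty}\frac1t\log\log\frac1{E(t)}=2\pi d,\qquad\lim_{t\to\infty}\frac1t\log\frac1{\ell(t)}=4\pi d .$$

(c) *For $u_0\equiv\pm1$ we have $d=1$.*

**Corollary 1.** *If $\lambda_k/k^2\to\pi^2$, doubly exponential interior decay holds with every rate $\mu<2\pi$ and with no rate $\mu>2\pi$. For nontrivial $u_0$ and $r\in(0,1)$,*
$$\int_{rT}^Tz_T^2=\exp\big(-e^{(2\pi dr+o(1))T}\big)\qquad(T\to\infty).$$

*Proof.* Lemma 3 gives $\int_t^Tz_T^2\le2E(t)+2C_0E(T)^{1/2}$. Apply part (a) with a slightly larger rate. Parts (b) and (c) exclude $\mu>2\pi$. By (b), $E(T)^{1/2}=o(E(rT))$, so Lemma 3 shows that $\int_{rT}^Tz_T^2\sim E(rT)$. ■

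**Remark 1.** Any other positive limit of $\lambda_k/k^2$ is reduced to $\pi^2$ by rescaling time.

For the proof of Theorem 2, let $u_0$ be nontrivial. Then $T^*=\infty$ by Theorem 1. Comparison of the sums with integrals gives
$$\kappa(\omega)\sim(2\omega)^{-1/2},\qquad m(\omega)\sim(2\omega)^{1/2}\quad(\omega\to\infty),\qquad|m(\xi)-m(\omega)|\le C|\xi-\omega|^{1/2}, \tag{12}$$
and
$$|Q_N(s)|,\ |Q(s)|\le|p(-s)|^2\le p(a)^2e^{m(\omega)}\le e^{m(\omega)+C\sqrt a}. \tag{13}$$
We also use that $C|x|^{1/2}-x^2/(8a^2)\le C'a^{2/3}$. Put
$$F=F_\infty,\qquad\Phi=\log F,\qquad L(a)=a\Phi'(a)-\Phi(a),\qquad\rho(a)=L(a)/a .$$
The function $\Phi$ is smooth and convex. Hence $L$ is nondecreasing, and
$$(\Phi(a)/a)'=\rho(a)/a. \tag{14}$$
Our aim is to show that $\rho(a)\to1/(\pi d)$.

**Lemma 10.** *For $a\ge1$ and $a/2\le b\le2a$,*
$$\begin{aligned}|p(-s)\hat q(s)|^2&\le\exp\Big(Ca^{2/3}+\tfrac ab\Phi(b)-\big(1-\tfrac ab\big)m(\omega)\Big)\\&\le F(a)\exp\Big(Ca^{2/3}+\big(1-\tfrac ab\big)\big(L(b)-m(\omega)\big)\Big).\end{aligned} \tag{15}$$

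*Proof.* Let $G(t)=\pi^{-1/2}a\,e^{-a^2t^2+i\omega t}$. Since $\hat G(s)=e^{1/4}$, we have $|\hat q(s)|\le\int e^{at}|q*G|$. Moreover, $\int e^{2bt}|q*G|\le e^4F(b)$.

The Fourier transform of $K*G$ is $\exp(-m(\xi)-(\xi-\omega)^2/(4a^2))$, and its $H^1$-norm controls $\|K*G\|_{L^1}$. So (12) gives
$$\|q*G\|_\infty\le M\|K*G\|_{L^1}\le e^{Ca^{2/3}-m(\omega)}.$$
Split the integral $\int e^{at}|q*G|$ at $t_*=(\Phi(b)+m(\omega))/(2b)$. Use the uniform bound on the left part and the weighted bound on the right part. This gives $|\hat q(s)|\le\exp(Ca^{2/3}+at_*-m(\omega))$. Together with (13), this is the first inequality. The second is the tangent inequality $\Phi(a)\ge\Phi(b)+(a-b)\Phi'(b)$. ■

Take $b=2a$ in (15). Fourier inversion shows that all derivatives of $q$ decay faster than any exponential. Dominated convergence in $z=\lim p_N(-D)q$ gives
$$\int e^{2at}z^2\,dt=\frac1{2\pi}\int|p(-s)\hat q(s)|^2d\omega\le e^{Ca^{2/3}}F(2a)^{1/2}. \tag{16}$$
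The next lemma is the source of the odd integer.

**Lemma 11.** *Let $1<\eta<2$ and $0<r_1\le r_2\le\infty$. Suppose that*
$$F(a)\ge1,\qquad\rho(a/\eta)\ge r_1,\qquad\rho(\eta a)\le r_2$$
*along a sequence $a\to\infty$, where the nontrivial datum may vary subject to $|u_0|\le M$. Then $\eta^2/r_1\ge\pi$. Moreover, the interval $I=[\eta^{-2}/r_2,\ \eta^2/r_1]$ contains a zero of the sine and a point where the cosine is nonpositive.*

*Proof.* Apply Plancherel's theorem to $\int e^{2at}q\,Q_N(D)q$ and to $\int e^{2at}q\,(Q_N(D)q)'$. Integrate by parts in the second integral and let $N\to\infty$. By (2), (13) and (15),
$$\frac1{2\pi}\int Q(s)|\hat q|^2d\omega=\int e^{2at}qu\,dt,\qquad\frac1{2\pi}\int sQ(s)|\hat q|^2d\omega=-\int(e^{2at}q)'u\,dt .$$
The first expression is $-F(a)+O(1/a)$. The second is $O(1)$, because $-(e^{2at}q)'u=(e^{2at}|q|)'$ a.e. on $(0,\infty)$. Define the measure
$$d\mu_a=\frac{|Q(s)|\,|\hat q(s)|^2}{\pi F(a)}\,d\omega\qquad\text{on }\omega>0 .$$
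Taking real parts, we obtain
$$\int\cos\alpha\,d\mu_a\to-1,\qquad\int\frac\omega a\sin\alpha\,d\mu_a\to1. \tag{17}$$

Where $m(\omega)\le r_1a/\eta^2$, we have $\omega=O(a^2)$, and (15) with $b=a/\eta$ bounds the density of $\mu_a$ by $e^{-ca}$ for large $a$. Where $m(\omega)\ge r_2\eta^2a$, the choice $b=\eta a$ bounds it by $\exp(Ca^{2/3}-(1-1/\eta)^2m(\omega))$. So the integral of $1+\omega$ with respect to $\mu_a$ over these two ranges tends to zero.

Thus (17) holds with the integrals restricted to the remaining range, whose mass is at least $1-o(1)$. There $\omega\ge ca^2$, and $\alpha=(1+o(1))a/m(\omega)$ by (6) and (12). Hence $\alpha\ge0$, and the distance from $\alpha$ to $I$ tends to zero uniformly.

If $\eta^2/r_1<\pi$, then $2\cos\alpha+(\omega/a)\sin\alpha\ge0$ in this range for large $a$. But its integral tends to $-1$. If the cosine is positive on $I$, the first limit in (17) fails. If the sine has no zero in $I$, the second integral in (17) has modulus at least $ca$, so the second limit fails. ■

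**Lemma 12.** *If $u$ is constant on $(t,t+\delta)$, where $t\ge0$ and $0<\delta\le1$, then*
$$2at\le\Phi(a)+C(\delta^{-1/2}+a^{2/3})\qquad(a\ge1).$$

*Proof.* Let $B=C_1\max\{a,1/\delta\}$ and
$$\psi(r)=e^{-a^2r^2}\,\frac1{2\pi}\int_{-B}^B\Big(1-\frac{|\xi|}B\Big)e^{i\xi r}d\xi .$$
The second factor is the Fejér kernel. It is nonnegative with mass one, and its mass outside $|r|\le\frac12\min\{\delta,1/a\}$ is $O(1/C_1)$. For large $C_1=C_1(M)$ we therefore have $|u*\psi(t+\delta/2)|\ge1/2$.

On the other hand, $u*\psi=\lim q*Q_N(D)\psi$, and
$$|\hat\psi(-2a+i\omega)|\le\frac Ca\int_{-B}^Be^{-(\omega-\xi)^2/(4a^2)}d\xi .$$
Inversion along the line with real part $-2a$, together with (12) and (13), gives
$$|Q_N(D)\psi(r)|\le\exp\big(-2ar+C\sqrt B+Ca^{2/3}\big).$$
Hence $1/2\le F(a)\exp(-2at+C\sqrt B+Ca^{2/3})$, which is the assertion. ■

*Proof of Theorem 2.*

*Step 1: the uniform bound.* Given $\varepsilon>0$, there is $a_*=a_*(\varepsilon,M)$ such that
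$$b\ge a_*,\quad\Phi(b)\ge b\quad\Longrightarrow\quad\rho(b)\le(1+\varepsilon)/\pi. \tag{18}$$
Otherwise Lemma 11 gives a contradiction with $a=\eta b$, $\eta^2<1+\varepsilon$, $r_1=(1+\varepsilon)/\pi$ and $r_2=\infty$. Here we use that $F(\eta b)\ge F(b)-M/(2b)\ge1$ for large $b$.

By Lemma 5, $\Phi(a_*)\le C$. So (14) and (18) yield $\Phi(a)\le Ca+\frac{1+\varepsilon}\pi a\log a$ for $a\ge a_*$. By (16),
$$E(t)\le\exp\Big(-2at+Ca+\tfrac{1+\varepsilon}\pi a\log a\Big).$$
Choose $\varepsilon$ with $(1+\varepsilon)\mu<2\pi$, and put $a=e^{\mu t}$. The exponent is at most $-a$ for large $t$, uniformly in $|u_0|\le M$. Since $E(0)\le C$, this proves (a).

*Step 2: a lower bound for $\rho$.* Fix a nontrivial $u_0$. By (12), all large $\omega$ belong to $\mathcal G$, and Lemma 9 gives $\tau(a^2)\ge(1+o(1))(18d_0)^{-1}\log a$. By maximality, the interval of constancy that ends at $\tau(a^2)$ has length at least $\pi/a^2$ for large $a$. Lemma 12 now gives
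$$\frac{\Phi(a)}a\ge2\tau(a^2)-C\ge\frac{1+o(1)}{9d_0}\log a .$$
With (14) and (18) we obtain
$$\frac1{9d_0}\le\limsup_{a\to\infty}\rho(a)\le\frac1\pi. \tag{19}$$

*Step 3: convergence of $\rho$.* Suppose that $\liminf\rho<\limsup\rho$. Choose $r>0$ strictly between them with $\sin(1/r)\ne0$. Choose $\eta>1$ so close to $1$ that $\liminf\rho<r/\eta^2$ and that the sine has no zero in $[\eta^{-2}/r,\eta^2/r]$.

There are arbitrarily large $b$ with $\rho(b)\ge r$. We cannot have $\rho(\eta^{2j}b)\ge r$ for all $j\ge0$, since the monotonicity of $L$ would then give $\rho\ge r/\eta^2$ on $[b,\infty)$. So $\rho(a/\eta)\ge r>\rho(\eta a)$ for arbitrarily large $a$. This contradicts Lemma 11.

Hence $\rho$ has a limit $\rho_\infty>0$. Apply Lemma 11 with $r_1\uparrow\rho_\infty$, $r_2\downarrow\rho_\infty$ and $\eta\downarrow1$. It gives $\sin(1/\rho_\infty)=0$ and $\cos(1/\rho_\infty)\le0$. Thus $\rho_\infty=1/(\pi d)$ with $d$ odd, and by (14)
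$$\Phi(a)\sim\frac{a\log a}{\pi d}. \tag{20}$$
By (19), $d\le9d_0/\pi<3d_0$. For $u_0\equiv\pm1$ we have $d_0=1$, so $d=1$.

*Step 4: the decay rate.* Let $f\ge0$ be bounded with $\log\int e^{2at}f\,dt\sim a\log a/(\pi d)$. We claim that
$$\int_t^\infty f=\exp\big(-e^{(2\pi d+o(1))t}\big). \tag{21}$$
For $a=e^{(2\pi d-\varepsilon)t}$ and large $t$ we have $\int_t^\infty f\le e^{-2at}\int e^{2ar}f(r)\,dr\le e^{-a}$.

For $a=e^{(2\pi d+\varepsilon)t}$, the part of $\int e^{2ar}f(r)\,dr$ over $r<t$ is $O(e^{2at})$, which is negligible compared with the whole. Hence
$$1\le\Big(\int_t^\infty e^{2ar}f\,dr\Big)^2\le\int_t^\infty f\cdot\int e^{4ar}f\,dr\le e^{Cat}\int_t^\infty f .$$
This proves (21).

By (20), the claim applies to $f=|q|$. It also applies to $f=z^2$, by (16) and the inequality $\int e^{2at}z^2\ge F(a)/2$. The latter follows for large $a$ from (13) and the first limit in (17). This gives the first limit in (b).

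*Step 5: the switching rate.* For $a=e^{(2\pi d-\varepsilon)t}$ and large $t$, (20) gives $2at-\Phi(a)\ge a$. Lemma 12 then yields $\ell(t)\le Ca^{-2}$.

Conversely, let $t$ be large and $t'\ge t+1$. The $i$-th switching time after $t'$ is a zero of $q$ within distance $i\ell(t)$ of $t'$. The interpolation error formula for $J$ such zeros and (1) give
$$|q(t')|\le\|q^{(J)}\|_\infty\,\ell(t)^J\le M\big(CJ^2\ell(t)\big)^J .$$
With $J=\lfloor(eC\ell(t))^{-1/2}\rfloor$ we get $|q|\le C\exp(-c\,\ell(t)^{-1/2})$ on $[t+1,\infty)$. By (21),
$$\int_{t+1}^{2t}|q|=\exp\big(-e^{(2\pi d+o(1))t}\big).$$
Therefore $\ell(t)\ge e^{-(4\pi d+o(1))t}$. This completes (b), and (c) follows from Step 3. ■

## 4. Examples

**Example 1.** (*Heat equation*) For $y_0\in L^2(0,1)$ consider
$$\min_{|u|\le1}\int_0^Ty(t,0)^2dt,\qquad y_t=y_{xx},\quad y_x(t,0)=0,\quad y(t,1)=u(t),\quad y(0,\cdot)=y_0 .$$
Here $p(s)=\cosh\sqrt s$ and $\lambda_k=\pi^2(k-\frac12)^2$. We claim that the conclusions of Theorem 1(b), Theorem 2 and Corollary 1 hold for every $y_0\ne0$, with uniform bounds on bounded subsets of $L^2(0,1)$, and that $d=1$ for $y_0\equiv\pm1$.

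Write $y_0=\sum c_k\cos(\sqrt{\lambda_k}\,x)$. The output is $z=z^f+g*(u1_{t>0})$, where $z^f=\sum c_ke^{-\lambda_kt}$. The function $z^f$ is square integrable on $(0,\infty)$ and holomorphic for $\operatorname{Re}t>0$. Existence, uniqueness and Lemma 3 hold with the same proofs.

To produce a past input, we use the flatness construction of Martin *et al.* (2014). Given $\delta>0$, let $\chi$ be a Gevrey function of order $3/2$ that equals $0$ for $t\le\delta/2$ and $1$ for $t\ge\delta$. Put
$$u_*=\sum_{j\ge0}\frac{(\chi z^f)^{(j)}}{(2j)!}.$$
Then $|u_*|\le C_\delta\|y_0\|_{L^2}$. The support of $u_*$ lies in $[\delta/2,\delta]$, because $p(-\lambda_k)=0$. The Laplace transform shows that $g*u_*=\chi z^f$. Thus $z=g*(u1_{t>0}+u_*)$ for $t\ge\delta$.

From time $\delta$ on, the optimal control therefore solves a problem of Section 1.1 with $M=1+C_\delta\|y_0\|_{L^2}$. If its datum were trivial for all small $\delta$, then $u$ and $z$ would vanish, and so would $z^f$ and $y_0$. Finally, $y_0\equiv\pm1$ corresponds directly to $u_0\equiv\pm1$. This proves the claim.

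For $T=\infty$ the decay extends into the rod: for $x_0<1$ and $\mu<2\pi d$,
$$\max_{0\le x\le x_0}|y(t,x)|\le\exp(-e^{\mu t})\qquad\text{for large }t .$$
Indeed, the Taylor series of $y(t,\cdot)$ at zero is $\sum z^{(j)}(t)x^{2j}/(2j)!$. We have $\sum|s|^j|x|^{2j}/(2j)!\le e^{|x||s|^{1/2}}$. So (12), (15) with $b=2a$, and (20) give the bound for complex $|x|\le1/4$. By interior analyticity, the even extension of $y(t,\cdot)$ is holomorphic and uniformly bounded near $[-x_0,x_0]$ for $t\ge1$. The two-constants theorem gives a fixed positive power of the bound on that interval, and this does not change the admissible rates. ♦

**Example 2.** (*Linear Korteweg–de Vries equation*) Consider
$$y_t+y_{xxx}=0,\qquad y(t,0)=u(t),\qquad y(t,1)=y_x(t,1)=0,$$
with the output $z=\frac12y_{xx}(t,1)$; compare Martin *et al.* (2019). The Laplace transform gives
$$p(s)=2\sum_{j\ge0}\frac{s^j}{(3j+2)!}=\sum_{j\ge0}\frac{(s/27)^j}{j!\,(4/3)_j\,(5/3)_j}.$$
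By Laguerre's classical theorem, $1/(b)_j$ is a multiplier sequence for $b>0$, so all zeros of $p$ are negative. Since $p$ has order $1/3$, it is a product as in Section 1.1 with $\lambda_k\ge ck^{5/2}$.

Theorem 1(a) therefore applies to every initial state generated by a bounded past input, for instance to the multiples of the steady state $(1-x)^2$. For nontrivial data the optimal control switches infinitely often in a finite time, after which control and output vanish. ♦

**Example 3.** (*A cascade near the threshold*) For $\lambda_k=k^2\log^\beta(k+1)$ with $\beta\ge0$, the finite-time turnpike property holds at nontrivial data if and only if $\beta>1$. ♦

## 5. Conclusion

For the transfer functions $\prod(1+s/\lambda_k)^{-1}$, with a symmetric control bound and pure output tracking, the series $\sum k/\lambda_k$ decides whether the turnpike is reached in finite time. The heat equation is null controllable, yet its optimal trajectories in this problem never arrive. The tracking error decays doubly exponentially, at a rate that is an odd multiple of $2\pi$. The longest remaining interval between switchings shrinks exponentially at twice that rate.

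We have shown that $d=1$ occurs. We have not determined whether larger odd values occur, or whether $d=1$ is generic. The lower bounds use total positivity and the symmetry of the control set. Asymmetric bounds, complex spectra and diffusion in several space dimensions are not covered.
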